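\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\asg}{\mathrm{asg}}
\newcommand{\tour}{\mathrm{tour}}
\newcommand{\lab}{\mathrm{lab}}
\begin{document}

\title{The Cost of Complexity Based on Consensus: Tight Size Bounds for Exact Optimization by Cooperative Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biased min-consensus finds shortest paths at its equilibrium, which raises the question of how much more a network of this kind can compute. We study cooperative protocols, built from arbitrary nondecreasing, locally Lipschitz gates of bounded fan-in, with any feedback and any convergence time. A protocol must converge from every initial state and output the exact optimal value for all real weights in an open cube. Under this requirement, the least number of gates is $\Theta(n^3)$ for all-pairs distances in the worst $n$-node graph and $\Theta(n2^n)$ for the assignment problem. Biased min-consensus attains both bounds. The shortest directed tour through $n$ sites needs between $\Omega(n2^n)$ and $O(n^22^n)$ gates. Minimum-cost labeling with $q$ labels, on any graph of treewidth $k$, needs $q^{k+1}$ gates up to a factor linear in the size of the graph. No complexity assumption is used. We also prove a normal form for linear programs in standard form whose constraints fix the sum of the variables: a protocol with semialgebraic two-input gates can be replaced by one that is no larger and uses only minima and weighted averages, up to a scaling of the output.
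\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} protocols let a network settle on a common value by local averaging or comparison \cite{om}. Zhang and Li \cite{zl} found that a small change turns such a protocol into a planner. When edge weights are added as biases to min-consensus, the nodes converge from any initial state to their exact distances from a set of leaders. They applied this to mazes and to complete coverage, and asked how much complexity can come out of such simple dynamics. Later work has studied the robustness and speed of protocols of this type \cite{mdb,mqd}. The example leaves the broader question open, since shortest paths with positive weights can be found in polynomial time.

In one sense, hard problems are within reach. The dynamic program of Bellman \cite{bellman} and Held and Karp \cite{hk} is a shortest path problem on a graph of subsets. Biased min-consensus on that graph finds the length of an optimal tour with $O(n^22^n)$ adders and comparators. The issue is therefore size. A designer might hope to do far better by mixing minima with maxima, averages, medians or other nonlinear couplings, by closing feedback loops, and by letting the network run as long as it needs. Such designs are cooperative: raising a state or a weight never lowers the value toward which a node is driven.

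Existing lower bounds do not exclude this hope. For acyclic circuits over $\min$ and $+$, tight bounds are due to Kerr \cite{kerr} for matrix products and to Jerrum and Snir \cite{js} for assignments and tours. Komarath {\it et al.} \cite{kpr} showed that treewidth governs the analogous arithmetic circuits. Hertrich and Stargalla \cite{hs} recently obtained exponential bounds with positive scalar multiplications allowed. These proofs follow the polynomial or polytope produced at each gate. That structure is lost when both $\min$ and $\max$ are present, and having both gives an exponential saving for minimum spanning trees \cite{jsw}. Pudl\'ak \cite{pudlak} proved lower bounds for arbitrary nondecreasing gates in acyclic circuits. Monotone Boolean bounds are cubic for matrix products \cite{paterson}, but the bound $2^{n^{1/3-o(1)}}$ for matching \cite{cgrss} is far below the cost of dynamic programming. Moreover, a network that converges only asymptotically cannot be unrolled into a finite exact circuit.

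We show that for several basic problems, solved exactly on real weights, nonlinearity and feedback together give essentially no saving over dynamic programming. To our knowledge, our bound for assignment is new even for acyclic circuits over $\min$, $\max$ and $+$. The proof examines the network at weights for which all candidate solutions tie. If the network is small, several of its correct equilibria can be spliced into a state that traps the output below the optimum. Splicing correct computations into a false one is the idea behind the fusion method for Boolean circuits \cite{karchmer}. The final step, counting the solutions that one gate can serve, follows \cite{js}.

Section \ref{sec.2} collects the problems and the tools. Section \ref{sec.3} defines cooperative protocols and proves a covering theorem for them. Section \ref{sec.4} gives the normal form, Section \ref{sec.5} derives the size bounds, and Section \ref{sec.6} concludes. The contributions, all for globally convergent and exact cooperative protocols of bounded fan-in, are the following.
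\begin{itemize}
\item[1)] Biased min-consensus has optimal size, up to a constant factor, for assignment and for all-pairs distances in the worst case. For directed tours it is optimal up to a factor $O(n)$.
\item[2)] For every graph, treewidth determines the size needed for minimum-cost labeling, with the exact exponent.
\item[3)] For linear programs in standard form with a fixed sum of variables, minima and averages are as efficient as any semialgebraic two-input gates.
\end{itemize}

\section{Background}\label{sec.2}
Weights form a vector $w\in\R^E$, where $E$ is finite. Vectors are compared entrywise, and $\one$ is the all-ones vector. An {\it open cube} is a set $(\alpha,\beta)^E$ with $\alpha<\beta$. For $S\subseteq E$, let $z_S$ be the vector that is $0$ on $S$ and $1$ elsewhere.

\subsection{Biased Min-Consensus}
The protocol of \cite{zl} holds the leaders at $0$ and lets every other node follow
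\begin{equation}\label{eq.bmc}
\varepsilon\dot x_i=-x_i+\min_{j\in\mathbb{N}(i)}\{x_j+w_{ij}\},
\end{equation}
where $\mathbb{N}(i)$ is the set of neighbors of $i$. On a connected undirected graph with positive weights, $x_i$ converges from any initial state to the distance from $i$ to the leaders \cite[Theorems 1 and 2]{zl}. The same holds, by induction, on a directed acyclic graph whose sinks are the leaders.

\subsection{Optimization Problems}
{\it Definition 1} (Labeling): Let $H$ be a graph without isolated nodes, and let $q\ge2$. Each edge $ij$ carries a $q\times q$ table of weights. Define
\begin{equation*}
\lab_H(w)=\min_\sigma\sum_{ij}w_{ij}(\sigma_i,\sigma_j),
\end{equation*}
where $\sigma$ gives each node a label in $\{1,\dots,q\}$.

{\it Definition 2} (Assignment and tour): For an $n\times n$ matrix $w$, let $\asg(w)$ be the minimum of $\sum_iw_{i\pi(i)}$ over all permutations $\pi$. Let $\tour(w)$ be the minimum over the $(n-1)!$ permutations that consist of a single cycle.

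\subsection{Treewidth}
To eliminate a node, join its neighbors pairwise and delete it. The treewidth of $H$ is the least $k$ for which all nodes can be eliminated in turn, each having at most $k$ neighbors when its turn comes.

Seymour and Thomas \cite{st} proved that a graph of treewidth $k$ has a {\it haven} of order $k+1$. This assigns to each set $Z$ of at most $k$ nodes a connected component $Y(Z)$ of $H-Z$, in such a way that $Y(Z)\subseteq Y(Z')$ whenever $Z'\subseteq Z$.

\subsection{Monotone Systems}
We use two classical facts. Let $\dot x=g(x,w)$ be locally Lipschitz, with each $g_i$ nondecreasing in $w$ and in $x_j$ for $j\ne i$. By Kamke's comparison theorem, ordered initial states and ordered inputs give ordered trajectories \cite{as}. By the Knaster--Tarski theorem \cite{tarski}, a nondecreasing map $F$ of a compact box into itself has a fixed point that lies below every point $\xi$ of the box with $F(\xi)\le\xi$.

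\section{Cooperative Protocols}\label{sec.3}
This section defines the model and extracts a combinatorial structure from its equilibria.

\subsection{Protocol}
{\it Definition 3} (Cooperative protocol): A cooperative protocol of size $N$ and fan-in $d\ge2$ is a finite system
\begin{equation}\label{eq.coop}
\varepsilon_i\dot x_i=-x_i+\Phi_i(x,w),\qquad \varepsilon_i>0,
\end{equation}
whose right-hand side is evaluated by a list of $N$ gates. Each gate applies a nondecreasing, locally Lipschitz real function to at most $d$ arguments. An argument is a state, a weight or an earlier gate. Each $\Phi_i$ is the value of a gate.

{\it Definition 4} (Computation): The protocol {\it computes} $f$ on a set of weights if, for every $w$ in the set and every initial state, $x(t)$ exists for all $t\ge0$ and converges, and $x_1(t)\to f(w)$. To compute several functions, it uses one state for each.

{\it Remark 1:} On a graph with $m$ edges, (\ref{eq.bmc}) has fan-in $2$ and size at most $4m$, with the leaders treated as constants. Maxima, averages and medians also decompose into nondecreasing two-input gates. An agent may hold many states, and the communication graph is unrestricted. The limits of states other than $x_1$ may depend on the initial state.

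\subsection{Properties}
Let $V$ be the set of gates, and let $o$ be the gate that gives $\Phi_1$. Replace each argument $x_i$ by the gate that gives $\Phi_i$. Gate $v$ then applies a nondecreasing function $F_v$ to a set $A(v)\subseteq V\cup E$ of at most $d$ arguments, and cycles may occur.

A vector $\xi\in\R^{V\cup E}$ that agrees with $w$ on $E$ is a {\it supersolution} for $w$ if $F_v(\xi)\le\xi_v$ for all $v\in V$. It is a {\it solution} if equality holds throughout. By induction along the list of gates, the solutions are exactly the vectors of gate values at equilibria of (\ref{eq.coop}).

{\it Lemma 1:} Suppose that the protocol computes $f$ on an open cube. There are a smaller open cube $\Omega$, intervals $I_v$ for $v\in V$, and a nondecreasing map $a:\Omega\to\R^{V\cup E}$ such that, for every $w\in\Omega$:
\begin{itemize}
\item[1)] $a(w)$ is a solution for $w$, with $a_v(w)\in I_v$ for all $v\in V$ and $a_o(w)=f(w)$;
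\item[2)] $a(w)\le\xi$ for every supersolution $\xi$ for $w$ that has $\xi_v\in I_v$ for all $v\in V$.
\end{itemize}

{\it Proof:} Choose $\alpha<\beta$ with $\alpha\one$ and $\beta\one$ in the given cube. Run the protocol with these two weight vectors from the same initial state. The limits are ordered equilibria, so they give solutions $\xi^-\le\xi^+$. Put $I_v=[\xi_v^-,\xi_v^+]$ and $\Omega=(\alpha,\beta)^E$.

For $w\in\Omega$, the gate functions map $\prod_vI_v$ into itself. Let $a(w)$ be the least fixed point, extended by $a_e(w)=w_e$. It satisfies 2). It corresponds to a constant trajectory, so $a_o(w)=f(w)$. If $w\le w'$, the gate values of $a(w')$ form a supersolution for $w$, and hence $a(w)\le a(w')$. $\hfill\Box$

{\it Remark 2:} The lower bounds below use only the conclusions of Lemma 1. These also hold, with $I_v=\R$, for any acyclic circuit of nondecreasing gates, continuous or not. Thus the bounds apply to the circuits of \cite{pudlak} with real inputs.

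We will study $a$ near weights at which many solutions are optimal together.

{\it Definition 5} (Tie): A tie of $f$ consists of a nonempty family $\cF$ of subsets of $E$, a subspace $L\subseteq\R^E$ containing $\one$, and a linear functional $\phi$ on $L$, such that
\begin{equation}\label{eq.tie}
f(\ell+\tau z_S)=\phi(\ell)
\end{equation}
whenever $S\in\cF$, $\ell\in L\cap\Omega$, $\tau\ge0$ and $\ell+\tau z_S\in\Omega$.

In the applications, all members of $\cF$ are optimal at $\ell$, and $S$ stays optimal when the weights outside it are raised. Fix a tie for the rest of this section. The next lemma sorts the gates according to whether they react to such a raise. Measure refers to Lebesgue measure on $L$.

{\it Lemma 2:} There are a set $D\subseteq L\cap\Omega$ of positive measure, numbers $0<\tau_1<\tau_2$ with $D+\tau_2\one\subseteq\Omega$, and families $\cF_v\subseteq\cF$ for $v\in V\cup E$, such that the following hold for all $\ell,\ell'\in D$ and $S\in\cF$.
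\begin{itemize}
\item[a)] If $S\in\cF_v$, then $a_v(\ell+\tau_2z_S)=a_v(\ell)$.
\item[b)] If $S\notin\cF_v$, then $a_v(\ell+\tau_1z_S)<a_v(\ell'+\tau_2z_S)$.
\item[c)] If $S\in\cF_v$ and $\ell,\ell'$ agree on $S$, then $a_v(\ell)=a_v(\ell')$.
\end{itemize}

{\it Proof:} Let $g$ be any nondecreasing function on an open convex subset of $L$. A point within maximum-norm distance $\tau$ of $\ell$ lies between $\ell-\tau\one$ and $\ell+\tau\one$. Hence the limits $g^\pm(\ell)=\lim_{\tau\downarrow0}g(\ell\pm\tau\one)$ are the upper and lower semicontinuous envelopes of $g$, and they are Borel. On each line parallel to $\one$ they differ at only countably many points. By Fubini's theorem, $g^-=g=g^+$ almost everywhere. In particular, $g$ is measurable.

It follows that each function $\ell\mapsto a_v(\ell+\tau z_S)$ is measurable. Since $0\le z_S\le\one$, it also follows that for almost every $\ell$, all the nondecreasing functions
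\begin{equation*}
\tau\mapsto a_v(\ell+\tau z_S),\qquad\tau\ge0,
\end{equation*}
are continuous at $0$.

Fix such an $\ell$, and let $\cF_v$ consist of those $S$ for which this function is constant near $0$. Choose a rational $\tau_2>0$ so small that a) holds at $\ell$ and $\ell+\tau_2\one\in\Omega$. For $S\notin\cF_v$ we have $a_v(\ell)<a_v(\ell+\tau_2z_S)$. By continuity at $0$, there are rationals $\tau_1\in(0,\tau_2)$ and $c_{v,S}$ with
\begin{equation}\label{eq.sep}
a_v(\ell+\tau_1z_S)<c_{v,S}<a_v(\ell+\tau_2z_S)
\end{equation}
for all $v$ and all $S\notin\cF_v$.

There are only countably many choices of the families and the rationals. For each choice, the points $\ell$ that satisfy a), (\ref{eq.sep}) and $\ell+\tau_2\one\in\Omega$ form a measurable set. One of these sets has positive measure. Let $D$ be its intersection with a small ball, chosen so that $D$ has positive measure and maximum-norm diameter at most $\tau_2$. Then (\ref{eq.sep}) gives b).

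In the situation of c), we have $\ell'\le\ell+\tau_2z_S$, so $a_v(\ell')\le a_v(\ell)$ by a). Exchanging $\ell$ and $\ell'$ gives equality. $\hfill\Box$

Call $v$ {\it tight} for $S$ if $S\in\cF_v$. By a) and b), a weight $e$ is tight for $S$ exactly when $e\in S$. By (\ref{eq.tie}) and b), the output $o$ is tight for every $S$.

The following lemma handles feedback. It says that the tight gates cannot be lowered consistently, even if each gate may justify its lower value by a different weight vector.

{\it Lemma 3:} Fix $S\in\cF$ and $\ell\in D$. Let numbers $\xi_v\le a_v(\ell)$ be given for all $v$ tight for $S$, with $\xi_e=\ell_e$ for $e\in S$. Suppose that each tight gate $v$ has a point $\ell^v\in D$ such that
\begin{equation}\label{eq.splice}
a_v(\ell^v)\le\xi_v,\qquad \xi_u\le a_u(\ell^v)
\end{equation}
for all tight $u\in A(v)$. Then $\xi_v=a_v(\ell)$ for all tight $v$.

{\it Proof:} Put $w=\ell+\tau_1z_S$, and set $\xi_v=a_v(w)$ for every $v\in V\cup E$ that is not tight. Then $\xi\le a(w)$, and $\xi$ agrees with $w$ on $E$. For each gate, $\xi_v$ lies between two values of $a_v$, so $\xi_v\in I_v$.

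If gate $v$ is not tight, then $F_v(\xi)\le F_v(a(w))=\xi_v$. If it is tight, put $w'=\ell^v+\tau_2z_S$. Every $u\in A(v)$ satisfies $\xi_u\le a_u(w')$. This follows from (\ref{eq.splice}) if $u$ is tight, and from Lemma 2b) otherwise. Using Lemma 2a), we obtain
\begin{equation*}
F_v(\xi)\le a_v(w')=a_v(\ell^v)\le\xi_v.
\end{equation*}
Thus $\xi$ is a supersolution for $w$. Lemma 1 gives $\xi\ge a(w)\ge a(\ell)$. $\hfill\Box$

\subsection{Covering Theorem}
For $\cG\subseteq\cF$, let $K(\cG)$ be the span of the vectors in $L$ that vanish on at least one member of $\cG$. By Lemma 2c), a gate that is tight for all of $\cG$ does not notice a step along any such vector. The next definition describes a perturbation that such gates cannot locate.

{\it Definition 6} (Selector): Let $\fU$ be a collection of nonempty subfamilies of $\cF$ that is closed under enlargement. A selector on $\fU$ is a map $h:\fU\to L$ such that:
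\begin{itemize}
\item[S1)] $h(\cG)\ge0$ and $\phi(h(\cG))>0$;
\item[S2)] $h(\cG)_e=0$ whenever $e$ lies in every member of $\cG$;
\item[S3)] $h(\cG)-h(\cG')\in K(\cG')$ whenever $\cG\subseteq\cG'$.
\end{itemize}

{\it Theorem 1:} Suppose that a cooperative protocol of size $N$ and fan-in $d$ computes $f$ on an open cube, and let $(\cF,L,\phi)$ be a tie of $f$. There is a collection $\fC$ of at most $2^dN$ nonempty subfamilies of $\cF$ with the following property. For every $\fU$ that has a selector, the members of $\fC\setminus\fU$ cover $\cF$.

{\it Proof:} Let $\fC$ consist of the nonempty families of the form
\begin{equation}\label{eq.cells}
\cF_v\cap\bigcap_{u\in C}\cF_u,\qquad v\in V,\quad C\subseteq A(v).
\end{equation}
Let $h$ be a selector on $\fU$, and suppose that some $S\in\cF$ is not covered. For each gate $v$ tight for $S$, let $\cG_v$ be the family (\ref{eq.cells}) in which $C$ is the set of tight arguments of $v$. It contains $S$, so $\cG_v\in\fU$. Hence $\cF_v\in\fU$ as well.

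For each pair $\cG\subseteq\cG'$ in $\fU$, condition S3) provides a finite sequence in $L$ from $h(\cG)$ to $h(\cG')$, in which any two consecutive terms agree on some member of $\cG'$. Let $X$ be the finite set consisting of $0$, all values of $h$, and all terms of these sequences.

The set $D$ has finite positive measure, and translation is continuous in $L^1$. So for small $\eta>0$ the sets $D+\eta\chi$, $\chi\in X$, have a common point $\ell$. That is, $\ell-\eta X\subseteq D$. Applying Lemma 2c) along the sequences gives
\begin{equation}\label{eq.same}
a_u(\ell-\eta h(\cG))=a_u(\ell-\eta h(\cF_u))
\end{equation}
whenever $\cG\in\fU$ and $\cG\subseteq\cF_u$.

For each tight gate $v$, define
\begin{equation*}
\xi_v=a_v(\ell-\eta h(\cF_v)),\qquad\ell^v=\ell-\eta h(\cG_v),
\end{equation*}
and put $\xi_e=\ell_e$ for $e\in S$. By S1), $\xi_v\le a_v(\ell)$. If $u$ is $v$ itself or a tight gate in $A(v)$, then $\cG_v\subseteq\cF_u$, and (\ref{eq.same}) gives $a_u(\ell^v)=\xi_u$. If $e$ is a tight weight in $A(v)$, then $e$ lies in every member of $\cG_v$, and S2) gives $a_e(\ell^v)=\xi_e$.

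Lemma 3 now yields $\xi_o=\phi(\ell)$. But $\xi_o=\phi(\ell)-\eta\phi(h(\cF_o))$, which is smaller by S1). This is a contradiction. $\hfill\Box$

\section{Equivalence to Min-Average Consensus}\label{sec.4}
Before counting gates, we show that for linear programs the two standard consensus operations suffice. Consider
\begin{equation}\label{eq.lp}
f(w)=\min_{y\in P}w^\text{T}y,\qquad P=\{y\ge0:By=b\}\ne\emptyset.
\end{equation}
Assume that $\one$ lies in the row space of $B$ and that the resulting constant $s=\one^\text{T}y$ on $P$ is positive. Assignment, transportation and shortest paths in layered directed graphs have this form.

A gate is {\it semialgebraic} if its graph is described by finitely many polynomial equations and inequalities. Piecewise linear gates with finitely many pieces are examples. We use three standard facts \cite{bcr}. Sets defined from semialgebraic sets by quantifiers are semialgebraic. A semialgebraic set of positive measure contains a ball. A semialgebraic function on a ball is $C^1$ on a smaller ball.

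{\it Theorem 2:} Suppose that a cooperative protocol with $N$ semialgebraic gates of fan-in $2$ computes the function $f$ in (\ref{eq.lp}) on an open cube. Then $f/s$ is computed on all of $\R^E$ by a protocol with at most $N$ gates, each of which is a minimum or a fixed weighted average of two arguments.

{\it Proof:} Let $L$ be the row space of $B$, let $\phi(B^\text{T}\mu)=\mu^\text{T}b$, and let $\cF$ consist of the supports of the vertices of $P$. This is a tie of $f$.

{\it Step 1: Types.} The map $a$ and the set $D$ constructed above are semialgebraic. Shrink $D$ to an open ball of $L$ on which each $a_v$ is $C^1$ and is either constant or has a nowhere vanishing derivative. Call $v$ {\it live} in the second case.

By monotonicity, the derivative of a live $a_v$ along $\one$ is positive. Divide the derivative by this number to obtain a linear functional $g_v$ on $L$ with $g_v(\one)=1$, called the {\it type} of $v$. Shrink $D$ again so that any two types agree everywhere or nowhere on $D$. Fix $\ell\in D$ and evaluate all types there. The weights and the output are live, with $g_e(\chi)=\chi_e$ and $g_o=\phi/s$.

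A {\it move} at a live gate $v$ is a probability vector $\lambda$ on its live arguments such that $\sum_u\lambda_ug_u=g_v$. The move leads to each $u$ with $\lambda_u>0$.

{\it Step 2: Tight gates reach the weights.} Fix $S\in\cF$. We claim that from each tight live gate, some sequence of moves, each supported on tight arguments, leads to a weight.

Suppose that the set $Z$ of tight live gates for which this fails is nonempty. Let $g$ be an extreme point of the convex hull of their types, and let $C$ be the set of gates in $Z$ of type $g$. For $v\in C$, let $O_v$ be the set of its tight live arguments outside $C$. A move at $v$ supported on $O_v$ would be supported on $Z$, and then on $C$ by extremality, which is impossible. Thus $g$ lies outside the convex hull of the types in $O_v$. By strict separation, followed by the addition of a multiple of $\one$, there is $\chi^v\in L$ with
\begin{equation*}
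g(\chi^v)<0<g_u(\chi^v)\qquad\text{for all }u\in O_v.
\end{equation*}
If $O_v$ is empty, take $\chi^v=-\one$.

The functions $a_v$ with $v\in C$ have positively proportional derivatives throughout $D$. Near $\ell$, each is therefore a strictly increasing function of one of them, say $\psi$. For small $\eta>0$, choose $\ell^v\in D$ close to $\ell$, on the ray in direction $\chi^v$, with $\psi(\ell^v)=\psi(\ell)-\eta$. For $u\in C$, the value $\xi_u=a_u(\ell^v)$ is then the same for all $v\in C$, and it is smaller than $a_u(\ell)$. Also $a_u(\ell^v)\ge a_u(\ell)$ if $u\in O_v$ or if $u$ is not live.

For tight $v\notin C$, put $\xi_v=a_v(\ell)$ and $\ell^v=\ell$. The hypotheses of Lemma 3 hold, and its conclusion fails on $C$. This proves the claim.

{\it Step 3: The new network.} Keep the weights and those live gates that are tight for some $S$. Allow only moves supported on what is kept. By Step 2, each kept gate has an allowed move. If the gate has a kept argument of its own type, its allowed moves are the mixtures of such arguments, and we replace it by their minimum. Otherwise it has exactly one move, which is positive on two arguments of different types, and we replace it by that average.

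Next consider the directed graph formed by the minimum gates and their arguments. Let $Q$ be a strongly connected component that contains a cycle. Its members and their arguments all have one type. Call the arguments outside $Q$ its exits. There is at least one exit by Step 2. There are at most $|Q|$, because each member has an argument inside $Q$. Replace all of $Q$ by the minimum of its exits, formed with at most $|Q|$ two-input gates. After this is done for every $Q$, at most $N$ gates remain and no cycle consists of minima alone.

{\it Step 4: Convergence and value.} Choosing one argument at each minimum turns the network into a Markov chain that stops at the weights. The expected type is preserved at each step. A recurrent class of gates would have constant type, so it would contain no average and would form a cycle of minima. Hence the chain stops with probability one under every choice.

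In this situation the update map is a contraction in a weighted maximum norm, and its fixed point is the least expected terminal weight over all choices \cite[Sec.~2.2]{bt}. Give each gate its own state, with $\varepsilon_i=1$. Variation of constants and Gronwall's inequality show that (\ref{eq.coop}) converges globally to this fixed point.

Let $p$ be the stopping distribution from $o$ under any choice. Then $\sum_ep_eg_e=g_o$. Evaluating this identity on the rows of $B$ gives $sp\in P$. So the output is at least $f(w)/s$.

Conversely, let $y$ be a vertex of $P$ with support $S$. By Step 2, a tight average has two tight arguments, a tight minimum has a tight argument, and a component $Q$ with a tight member has a tight exit. Some choice therefore stops only in $S$. The only point of $P$ supported in $S$ is $y$, so $sp=y$ for this choice. The output is thus exactly $f(w)/s$. $\hfill\Box$

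\section{Applications}\label{sec.5}
We now construct selectors and apply Theorem 1. The gates are again arbitrary, as in Definition 3.

\subsection{Application to Labeling on an Arbitrary Graph}
{\it Theorem 3:} Let $H$ have $m\ge1$ edges, no isolated nodes and treewidth $k$. A cooperative protocol of fan-in $d$ that computes $\lab_H$ on an open cube has size
\begin{equation*}
N\ge2^{-d}q^{k+1}.
\end{equation*}
A protocol of fan-in $2$ and size $O(mq^{k+1})$ computes $\lab_H$ for all weights.

{\it Proof:} Identify a labeling with the set of $m$ table entries that it uses, and let $\cF$ be the family of all labelings. Let $L$ be the space of weights under which all labelings have equal cost, and let $\phi$ be that cost. This is a tie. For an edge $ij$, the indicator vector $\one_{ij}$ of its table lies in $L$, and $\phi(\one_{ij})=1$.

For nonempty $\cG\subseteq\cF$, let $Z(\cG)$ be the set of nodes at which all its labelings agree. Let $\fU$ consist of the families with $|Z(\cG)|\le k$. This collection is closed under enlargement. Take a haven $Y$ of order $k+1$. For $\cG\in\fU$, choose an edge $ij$ with an endpoint in $Y(Z(\cG))$, and set $h(\cG)=\one_{ij}$.

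Condition S1) is clear. An entry of the table of $ij$ that is common to all labelings in $\cG$ would put both $i$ and $j$ in $Z(\cG)$. Hence S2) holds.

For S3), consider two edges $ij$ and $ij'$ with $i\notin Z(\cG')$. For a label $c$, let $\chi_c$ be the indicator of the entries of $ij$ that give $i$ the label $c$, minus the corresponding indicator for $ij'$. Every labeling has cost $0$ under $\chi_c$, so $\chi_c\in L$. Some labeling in $\cG'$ gives $i$ a label other than $c$, and $\chi_c$ vanishes on it. Therefore
\begin{equation*}
\one_{ij}-\one_{ij'}=\sum_c\chi_c\in K(\cG').
\end{equation*}
If $\cG\subseteq\cG'$, then $Z(\cG')\subseteq Z(\cG)$. The edges chosen for $\cG$ and $\cG'$ thus both meet the connected set $Y(Z(\cG'))$. Adding the above differences along a path in that set proves S3).

A nonempty family outside $\fU$ contains at most a fraction $q^{-k-1}$ of all labelings. By Theorem 1, at most $2^dN$ such families cover $\cF$. This gives the lower bound.

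The upper bound is standard variable elimination. When a node is eliminated, add the tables that involve it and minimize over its label. In an optimal order, each such operation involves at most $k+1$ nodes. There are $O(m)$ original and new tables, and each is used once. Use the resulting acyclic circuit as $\Phi_1$. $\hfill\Box$

\subsection{Application to Shortest Paths}
On a connected graph with $n$ nodes, one copy of (\ref{eq.bmc}) for each destination computes all distances with $O(n^3)$ gates. In the worst case, sharing work among the destinations saves at most a constant factor.

{\it Corollary 1:} For $q\ge2$, take the undirected graph with three layers of $q$ nodes, in which consecutive layers are completely joined. A cooperative protocol of fan-in $d$ that computes all its pairwise distances, for weights in $(1,2)$, has size at least $2^{-d}q^3-2q^2$.

{\it Proof:} For these weights, the distance between nodes $i$ and $l$ in the two outer layers is $\min_j(w_{ij}+w_{jl})$. Introduce $q^2$ new weights $w_{il}$, add each to the state for the corresponding distance, and take the minimum of the sums. This uses fewer than $2q^2$ gates. A new state driven by this minimum converges to $\lab_H$, where $H$ is a triangle. Apply Theorem 3 with $k=2$. $\hfill\Box$

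\subsection{Application to Assignment and Complete Coverage}
To compute $\asg$, run (\ref{eq.bmc}) on the subsets $J$ of $\{1,\dots,n\}$. For each $j\notin J$, place an arc of weight $w_{|J|+1,j}$ from $J$ to $J\cup\{j\}$. With the full set as leader, the state of the empty set converges to $\asg(w)$. This takes at most $n2^n$ gates. In the same way, the graph of \cite{bellman,hk} gives $\tour(w)$ with $O(n^22^n)$ gates. One lower bound covers both problems and every relaxation between them.

{\it Theorem 4:} There is an absolute constant $c>0$ with the following property. Let $n\ge2$, and suppose that $\asg\le f\le\tour$ on an open cube of $n\times n$ matrices. A cooperative protocol of fan-in $d$ that computes $f$ on this cube has size
\begin{equation*}
N\ge c\,2^{-d}\,n2^n.
\end{equation*}

{\it Proof:} We may assume that $n$ is large. Let $\cF$ be the family of single-cycle permutations, viewed as perfect matchings between rows and columns. Let $L$ consist of the matrices $w_{ij}=\mu_i+\nu_j$, and let $\phi(w)=\sum_i\mu_i+\sum_j\nu_j$. At $\ell+\tau z_S$, both $\asg$ and $\tour$ equal $\phi(\ell)$. So this is a tie of $f$. Let $\fC$ be the collection from Theorem 1.

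{\it Step 1: Blocks.} The union of the matchings in a nonempty family $\cG$ is a bipartite graph. Its components divide the rows into {\it blocks}. Let $\rho_i$ and $\kappa_j$ be the indicator matrices of row $i$ and column $j$. If $(i,j)\in S$, then $\rho_i-\kappa_j$ vanishes on $S$. It follows that
\begin{equation}\label{eq.rows}
\rho_i-\rho_{i'}\in K(\cG)\quad\text{if $i$ and $i'$ share a block.}
\end{equation}

Let $k_1\ge k_2\ge\cdots$ be the block sizes. All members of $\cG$ map a given block onto the same set of columns. Fix a single-cycle permutation outside the first block. Its arcs then form $k_1$ disjoint paths on $\{1,\dots,n\}$, counting isolated nodes. These paths can be joined into one cycle in $(k_1-1)!$ ways. Hence
\begin{equation}\label{eq.count}
p(\cG):=\frac{|\cG|}{|\cF|}\le\frac{(k_1-1)!\,k_2!\,k_3!\cdots}{(n-1)!}.
\end{equation}

{\it Step 2: Selectors.} Put $T=\lfloor\sqrt n\rfloor$. For a row $i$ and an integer $1\le t\le T$, give row $i$ mass $t+1/2$ and every other row mass $1$. Call a block {\it heavy} if it has more than half of the total mass. Let $\fU_{i,t}$ consist of the families that have a heavy block. Blocks only merge when a family grows, so this collection is closed under enlargement.

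Let $h(\cG)$ be the indicator of a row in the heavy block. Then S1) is clear, and S3) follows from (\ref{eq.rows}). If an entry lies in every member of $\cG$, its row is a block by itself and is not heavy. This gives S2).

Let $r(\cG)$ be the fraction of the $nT$ pairs $(i,t)$ for which $\cG$ has no heavy block. Apply Theorem 1 to each $\fU_{i,t}$ and average to obtain
\begin{equation}\label{eq.avg}
\sum_{\cG\in\fC}p(\cG)\,r(\cG)\ge1.
\end{equation}

{\it Step 3: Counting.} We show that every term of (\ref{eq.avg}) is $O(n^{-1}2^{-n})$. Suppose that $r(\cG)>0$. Then $k_1\le M:=\lfloor(n+T)/2\rfloor$. There are at least three blocks. Indeed, a single block is heavy, and if there are two blocks then exactly one has integer mass, so one of them is heavy. Since $M=n/2+O(\sqrt n)$, Stirling's formula gives
\begin{equation}\label{eq.stirling}
\binom{n-1}{M}=\Omega(2^n/\sqrt n).
\end{equation}

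Suppose first that $k_1+k_2=n-1$, so that the third block is a single row. Then $(n-1)/2\le k_1\le M$. By (\ref{eq.count}) and (\ref{eq.stirling}),
\begin{equation*}
p(\cG)\le\frac1{k_1}\binom{n-1}{k_1}^{-1}=O(n^{-1/2}2^{-n}).
\end{equation*}
If $i$ lies in one of the first two blocks and no block is heavy, the masses of these two blocks differ by at most $1$. For each such $i$, this allows at most two values of $t$. Thus $r(\cG)\le(2n+T)/(nT)=O(n^{-1/2})$, as required.

Suppose next that $k_1+k_2\le n-2$. The numbers $k_1-1,k_2,k_3,\dots$ sum to $n-1$, and each is at most $M$. Any two of them sum to at most $n-3$, because $k_2+k_3\le2n/3$. They are therefore majorized by $(M,n-3-M,2)$. The factorial is log-convex, so (\ref{eq.count}) and (\ref{eq.stirling}) give
\begin{equation*}
\begin{aligned}
p(\cG)&\le\binom{n-1}{M}^{-1}\binom{n-1-M}{2}^{-1}\\
&=O(n^{-3/2}2^{-n}).
\end{aligned}
\end{equation*}

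In both cases $p(\cG)r(\cG)=O(n^{-1}2^{-n})$. Since $|\fC|\le2^dN$, the theorem follows from (\ref{eq.avg}). $\hfill\Box$

The coverage procedure of \cite{zl} repeatedly sends a robot to the nearest unvisited position. The next result shows what it costs to compute the optimal coverage length on a general undirected graph.

{\it Corollary 2:} Suppose that a cooperative protocol of fan-in $d$ computes, for all positive edge weights, the length of a shortest closed walk through all nodes of the complete bipartite graph $K_{n,n}$, where $n\ge2$. Then its size is at least $c\,2^{-d}n2^n-1$.

{\it Proof:} Call the nodes $1,\dots,n$ and $1',\dots,n'$. Fix the weight of each edge $ii'$ at $1$. Give each other edge $ij'$ a weight $w_{ij}\in(2,2+1/n)$, and call it long.

A closed walk through all nodes has at least $2n$ steps. At least $n$ of them are long, since the walk must enter every pair $\{i,i'\}$. If either count is exceeded, its length is at least $3n+1$. If neither is exceeded, the walk is a Hamiltonian cycle containing all edges $ii'$, and its length is below $3n+1$. Such cycles correspond to single-cycle permutations. The optimum is therefore $n+\tour(w)$. Subtract $n$ with one more gate and one more state, and apply Theorem 4. $\hfill\Box$

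{\it Remark 3:} Assignment is solvable in polynomial time, and linear programs are solved by globally convergent primal--dual networks of polynomial size \cite{xia}. The obstacle in Theorem 4 is thus cooperation itself. An exact, globally convergent assignment network of bounded fan-in and size $o(n2^n)$ must contain a gate that is not nondecreasing.

\section{Conclusions}\label{sec.6}
Among cooperative protocols of bounded fan-in that converge globally to exact values on real weights, biased min-consensus has optimal size, up to a constant factor, for assignment and for worst-case all-pairs distances. Variable elimination has the optimal exponent for labeling on every graph. For the linear programs of Section \ref{sec.4}, semialgebraic two-input gates gain nothing over minima and averages.

Two gaps remain for coverage. The bounds for directed tours differ by a factor of order $n$. For undirected graphs the lower bound is exponential in the number of nodes, but with base $\sqrt2$, whereas dynamic programming has base $2$. Finally, the proofs use exactness on a continuum of weights, and they give no bound for protocols that are allowed a fixed error.

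\end{document}
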